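\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Id}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Exact Risk in High-Dimensional Covariate-Assisted Network Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Node covariates can make a sparse network much easier to analyze. When they are high-dimensional, however, their coefficients must be learned from the same network, and some nodes may not follow their covariates at all. Existing theory for covariate-assisted latent space models gives convergence rates. We determine the limit of the optimal risk itself. For Gaussian covariates and networks of bounded or vanishing average degree, we prove a variational formula that reduces the problem to a network with low-dimensional side information and a Gaussian sequence model. The connection kernel is general, the latent dimension is any fixed number, and the number of covariates is unrestricted. For sparse coefficients the formula becomes a best-subset problem. With $s=o(p)$ coefficients of equal size, the covariates are asymptotically worthless until the network carries $s\log(p/s)$ nats about their linear index. Beyond that point they are as useful as if the coefficients were known. We also obtain the optimal Rand index for two communities at bounded degree, including in the neural-prior block model, whose optimal accuracy had been derived by heuristic methods.
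\end{abstract}

\section{Introduction}

Many networks are recorded together with attributes of their nodes, such as the words in a cited article or the annotations of a protein. Using both sources can improve link prediction and community detection (Binkiewicz et al., 2017; Zhang et al., 2022). The potential gain is largest in sparse networks, where a node has too few edges to be located from its connections alone. These are also the networks in which it is hardest to learn which attributes matter.

Zhao and Niu (2025) studied this tension through the covariate-assisted latent space model
\begin{equation}\label{eq:calsm}
Y_{ij}\sim\mathrm{Bernoulli}\{\mathrm{logistic}(\beta+x_i^\top x_j)\},\qquad x_i=B^{*\top}z_i\ \text{ for all but $s_x$ nodes},
\end{equation}
where $z_i\in\mathbb R^p$ and $B^*\in\mathbb R^{p\times d}$ has $s$ nonzero rows. They showed that a fractional posterior with shrinkage priors has total R\'enyi loss of order at most $(1+s+s_x)d\log(np)$. This leaves two questions. 1) How much do the covariates help when the number of edges is comparable to the complexity of $B^*$, and at what point do they start to help? 2) What remains of the gain when a fixed fraction of the nodes is mismatched? In both cases the optimal risk per edge is typically a positive constant, so a rate cannot give the answer.

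Exact results are known in neighboring models. In contextual block models, where the labels generate the covariates, recovery thresholds are known at bounded degree (Lu and Sen, 2023; Gong et al., 2026), and the mutual information is known at diverging degree (Ma and Nandy, 2023). When the covariates generate the response and $p$ is proportional to $n$, Barbier et al.\ (2019) found the mutual information for generalized linear models. Their formula has been extended to several layers (Chen and Xia, 2023), to a rank-one matrix in Gaussian noise (Aubin et al., 2019), and, under an additional hypothesis on the interpolation path, to several indices (Aubin et al., 2018). For sparse regression with independent responses, sharp thresholds were studied by Scarlett and Cevher (2017). All-or-nothing transitions were proved by Reeves et al.\ (2019) for linear models with $s$ below $\sqrt p$, and by Luneau et al.\ (2020) when $s/p$ decays no faster than a small power of $p$. The closest work on sparse networks is that of Duranthon and Zdeborov\'a (2023). They used the non-rigorous cavity method to predict the optimal accuracy when two communities are determined by the sign of a linear index.

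Our main result, Theorem~\ref{thm:info}, is an exact formula for the mutual information in a general model of the type~\eqref{eq:calsm} with Gaussian covariates. Theorem~\ref{thm:risk} converts it into the optimal risk: observing all $p$ covariates is worth exactly as much as observing a specific noisy version of the $d$-dimensional index. From a statistical perspective, this identifies the part of the covariate signal that can be used (Theorem~\ref{thm:sparse}) and the best attainable clustering accuracy (Theorem~\ref{thm:cluster}), with any fixed mismatch rate.

From a technical perspective, we build on adaptive interpolation (Barbier and Macris, 2019), its order-preserving matrix form (Reeves, 2020), and the contact-point arguments of the Hamilton--Jacobi approach (Mourrat, 2021; Chen et al., 2022). The network likelihood does not factor over nodes, $p$ may be arbitrarily large, and convexity of the network term is not available for $d>1$. We handle these difficulties with a concentration estimate that does not involve $p$, an association inequality, and a maximum principle that needs convexity only for the coefficient term.

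Section~\ref{sec:model} describes the model, Section~\ref{sec:theory} states the results, Section~\ref{sec:comp} evaluates the formula, and Section~\ref{sec:disc} discusses its limitations. Proofs are in the Appendix.

\textbf{Notation.} For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\preceq$ is the positive semidefinite order. Let $\Id$ be the $d\times d$ identity and $\cQ=\{q:0\preceq q\preceq\Id\}$. Mutual information $I(\cdot;\cdot)$ is measured in nats. We write $\phi(x)=x\log x$ and $\Psi(x)=\{\phi(1+x)+\phi(1-x)\}/2$. A term $o_\eta(1)$ tends to zero when first $n\to\infty$ and then $\eta\to0$. Constants $c,C$ do not depend on $n$ or $p$.

\section{Covariate-Assisted Latent Space Model}\label{sec:model}
\subsection{The model}

Let $Z\in\mathbb R^{n\times p}$ have independent standard normal entries, and let $B\in\mathbb R^{p\times d}$ satisfy $B^\top B=\Id$, with $d$ fixed. The index $U=ZB$ has rows $u_i$. Node $i$ also has an unobserved independent variable $\zeta_i$, uniform on $[0,1]$. Put $\omega_i=(u_i,\zeta_i)$ and $\omega=(\omega_i)_{i\le n}$. For a fixed symmetric kernel $w\ge0$, let $w_{ij}=w(\omega_i,\omega_j)$. The edges are conditionally independent, with
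\begin{equation}\label{eq:model}
Y_{ij}\sim\mathrm{Bernoulli}\Big(\frac{\gamma\rho\,w_{ij}}{1+\gamma\rho\,w_{ij}}\Big),\qquad i<j .
\end{equation}
Here $\rho=\rho_n$ sets the scale and $\gamma>0$ is a fixed density parameter. With $m=\binom n2\rho$, the expected number of edges is asymptotic to $\gamma m\E w_{12}$. For bounded $w$, nothing below changes if the edge probability is $\gamma\rho w_{ij}$ instead.

To obtain~\eqref{eq:calsm}, take $e^\beta=\gamma\rho$, $w_{ij}=\exp(x_i^\top x_j)$ and $B^*=B\Sigma^{1/2}$. The variable $\zeta_i$ decides whether node $i$ is matched, in which case $x_i=\Sigma^{1/2}u_i$, and supplies its position if it is not. It can also carry a random degree effect.

\subsection{Risk and two auxiliary problems}

We estimate the connecting probabilities under the loss $\ell(a,b)=a\log(a/b)-a+b$. To leading order, $\gamma\rho\,\ell(w_{ij},\hat w_{ij})$ is the Kullback--Leibler divergence between the true and estimated laws of $Y_{ij}$. Given data $\cF$, the Bayes estimator is the posterior mean, and its risk is
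\[
\cR_n(\cF)=\E\phi(w_{12})-\E\phi(\E[w_{12}\mid\cF]).
\]
All the data we consider are exchangeable over nodes, so this is also the average risk over pairs. Our target is $\cR_n(Y,Z)$.

The first auxiliary problem has no high-dimensional covariates. For $q\in\cQ$, write $U=V_q+\Xi$, where $V_q$ and $\Xi$ are independent and have independent $\mathcal N(0,q)$ and $\mathcal N(0,\Id-q)$ rows. An oracle reveals $V_q$. Thus $q=0$ corresponds to the network alone and $q=\Id$ to known coefficients. The second auxiliary problem has no network: $B$ is observed in a matrix $N$ of standard Gaussian noise. For $q\in\cQ$ and $r\succeq0$, define
\[
\iota_n(\gamma,q)=\frac1mI(\omega;Y\mid V_q),\qquad
\psi_n(r)=\frac12\tr r-\frac1mI\big(B;\,B(mr)^{1/2}+N\big).
\]

\section{Theoretical Results}\label{sec:theory}

We make the following assumptions throughout.

\begin{assumption}[Kernel]\label{a:kernel}
$\E w_{12}^{1+\delta}<\infty$ for some $\delta\in(0,1]$.
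\end{assumption}
\begin{assumption}[Sparsity level]\label{a:sparse}
$m\to\infty$ and $n\rho=O(1)$.
\end{assumption}
\begin{assumption}[Coefficients]\label{a:prior}
$B$ is independent of $(Z,\zeta)$, and its law $\Pi$ is uniform on an orbit $\{TB_0:T\in\mathcal G\}$, where $\mathcal G$ is a closed group of $p\times p$ orthogonal matrices. The objects $p$, $B_0$ and $\mathcal G$ may depend on $n$ in any way.
\end{assumption}
\begin{assumption}[Limits]\label{a:limit}
$\iota_n\to\iota$ and $\psi_n\to\psi$ pointwise.
\end{assumption}

Assumption~\ref{a:kernel} holds in~\eqref{eq:calsm} for bounded positions, and for $\mathcal N(0,\Sigma)$ positions with $\Sigma\prec\Id$. Assumption~\ref{a:sparse} allows almost all nodes to be isolated. In Assumption~\ref{a:prior}, signed permutations give coefficients of prescribed sizes at unknown locations, and the full orthogonal group gives an unknown direction. By invariance, the posterior mean has the same risk at every point of the orbit. Hence $\cR_n(Y,Z)$ is also the \emph{minimax} risk over the orbit. Assumption~\ref{a:limit} always holds along subsequences (see the end of Section~\ref{sec:p1}).

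Define the convex conjugate $\psi^*(q)=\sup_{r\succeq0}\{\frac12\ip qr-\psi(r)\}$.

\begin{theorem}[Information formula]\label{thm:info}
For every $\gamma>0$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1mI(\omega;Y\mid Z)=\cI(\gamma):=\min_{q\in\cQ}\big\{\iota(\gamma,q)+\psi^*(q)\big\}.
\end{equation}
The same holds if $Y$ consists of a fixed number of conditionally independent layers, each with its own kernel.
\end{theorem}

The term $\psi^*(q)$ is the price of learning the coefficients to accuracy $q$, and it does not involve the kernel. The term $\iota(\gamma,q)$ contains the kernel and the mismatch mechanism, and it does not involve $p$ or $\Pi$. The next theorem shows that the minimizer describes what can actually be estimated. Call $\gamma$ \emph{noncritical} if $\cI$ is differentiable at $\gamma$.

\begin{theorem}[Exact risk for connecting probability recovery]\label{thm:risk}
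The function $\cI$ is concave, so all but countably many $\gamma$ are noncritical. Let $\gamma$ be noncritical and let $q^*$ be any minimizer in~\eqref{eq:main}. Then
\begin{equation}\label{eq:risk}
\lim_{n\to\infty}\cR_n(Y,Z)=\lim_{n\to\infty}\cR_n(Y,V_{q^*})=\cI'(\gamma).
\end{equation}
If $d=1$, or if the minimizer is unique, then for every bounded continuous $F$,
\begin{equation}\label{eq:law}
\E F(\E[w_{12}\mid Y,Z])-\E F(\E[w_{12}\mid Y,V_{q^*}])\to0 .
\end{equation}
\end{theorem}

When $\E w_{12}^2<\infty$, statement~\eqref{eq:law} and uniform integrability show that the two problems also have the same optimal mean squared error. We now specialize to sparse coefficients.

\begin{theorem}[Sparse coefficients]\label{thm:sparse}
Let $\mathcal G$ be the group of signed permutations, and let $B_0$ have $s$ nonzero rows $b_1/\sqrt s,\dots,b_s/\sqrt s$. Suppose that $s/p\to0$, that $s\log(p/s)/m\to h\in(0,\infty)$, and that the empirical law of the $b_j$ converges weakly to $\nu$ with $\int bb^\top d\nu=\Id$. Then $\psi_n(r)\to\int(\frac12b^\top rb-h)_+\,d\nu(b)$, and
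\begin{equation}\label{eq:subset}
\cI(\gamma)=\min_{A\subset\mathbb R^d\ \mathrm{Borel}}\big\{\iota(\gamma,q_A)+h\,\nu(A)\big\},\qquad q_A=\int_Abb^\top d\nu(b).
\end{equation}
If $A^*$ attains this minimum, then $q_{A^*}$ is a minimizer in~\eqref{eq:main}.
\end{theorem}

The oracle $V_{q_A}$ corresponds to revealing the part of $ZB$ contributed by the covariates whose coefficients lie in $A$. The optimal procedure therefore performs as if it knew the contribution of one group of covariates exactly and knew nothing about the others. Each covariate in the group costs $\log(p/s)$ nats, whatever the value of $d$. The theorem covers every sublinear sparsity, including fixed $s$.

\begin{corollary}[All or nothing]\label{cor:aon}
In Theorem~\ref{thm:sparse}, let $d=1$ and let the nonzero coefficients be $\pm s^{-1/2}$. Put $\Theta=\lim I(ZB;Y)/\{s\log(p/s)\}$. For noncritical $\gamma$,
\begin{align*}
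\Theta<1&\ \Longrightarrow\ \E\big|\E[w_{12}\mid Y,Z]-\E[w_{12}\mid Y]\big|\to0,\\
\Theta>1&\ \Longrightarrow\ \E\big|\E[w_{12}\mid Y,Z]-\E[w_{12}\mid Y,Z,B]\big|\to0.
\end{align*}
\end{corollary}

Our last result concerns two communities. Let $d=1$, and let the label $\xi_i$ be $\sign(u_i)$, flipped independently with probability $\varepsilon<1/2$. Take $w_{ij}=1+\mu\xi_i\xi_j$ with $|\mu|<1$, and $\rho=1/n$, so that $\gamma$ is the limiting average degree. For $\mu=\tanh(a^2)$ this is the logistic latent space model with $x_i=a\xi_i$.

Consider a Poisson$(\gamma)$ Galton--Watson tree whose root has a uniform label, and in which each child keeps its parent's label with probability $(1+\mu)/2$. Each vertex emits an independent observation, distributed as the first entry of $V_q$ given that $\xi_1$ equals the label of the vertex. For $q>0$, let $M_{\gamma,q}$ be the conditional mean of the root label given the tree and all observations. Let $M_{\gamma,0}$ be its reverse martingale limit as $q\downarrow0$, and let $\tilde M_{\gamma,q}$ be an independent copy of $M_{\gamma,q}$.

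\begin{theorem}[Community detection]\label{thm:cluster}
In this model $\iota_n$ converges, and
\begin{equation}\label{eq:tree}
\iota(\gamma,q)=\int_0^\gamma\big\{\Psi(\mu)-\E\Psi(\mu M_{x,q}\tilde M_{x,q})\big\}\,dx .
\end{equation}
Let $\gamma$ be noncritical and let $q^*$ minimize~\eqref{eq:main}. Over all estimators $\hat\xi(Y,Z)\in\{\pm1\}^n$, the largest expected Rand index converges to
\[
\tfrac12+\tfrac12\big(\E|M_{\gamma,q^*}|\big)^2 .
\]
\end{theorem}

\section{Computation}\label{sec:comp}
\subsection{Vanishing degree}

When most nodes are isolated, the network term is a fixed-dimensional integral for every kernel and every $d$.

\begin{proposition}[Network term]\label{prop:vanish}
If $n\rho\to0$, then $\iota_n(\gamma,q)\to\gamma\cE(q)$, where $\cE(q)=\E\phi(w_{12})-\E\phi(\E[w_{12}\mid V_q])$. Consequently $\cR_n(Y,Z)\to\cE(q^*)$ at noncritical $\gamma$.
\end{proposition}

In the setting of Corollary~\ref{cor:aon}, this gives $\cI(\gamma)=\min\{\gamma\cE(0),\gamma\cE(1)+h\}$. The only critical density is the threshold, where the risk drops from $\cE(0)$ to $\cE(1)$. The expected number of edges at the threshold is asymptotic to
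\[
\frac{s\log(p/s)}{J},\qquad J=\frac{\cE(0)-\cE(1)}{\E w_{12}} .
\]
Here $J$ is the Kullback--Leibler divergence of the law of the two indices at the ends of an edge from the standard bivariate normal law. For model~\eqref{eq:calsm} with $x_i=\sqrt\kappa\,u_i$, $0<\kappa<1$, and for two communities with mismatch rate $\varepsilon$, respectively,
\[
J=\frac{\kappa^2}{1-\kappa^2}+\frac12\log(1-\kappa^2),\qquad J=\Psi\big(\mu(1-2\varepsilon)^2\big).
\]
Thus $\varepsilon n$ mismatched nodes raise the threshold only by a constant factor, even when they far outnumber the edges.

The worst coefficient profile can also be identified for $d=1$. Comparing $A^*$ with $A=\mathbb R$ in~\eqref{eq:subset} bounds the excess risk over known coefficients by $\min\{h/\gamma,\cE(0)-\cE(1)\}$. Conversely, take $q_0\in(0,1)$ with $\gamma\{\cE(q_0)-\cE(1)\}<h$. Put variance $q_0$ on a sufficiently small fraction of the coefficients and spread the rest equally. Then $A^*$ excludes the small coefficients, so the bound is approached. Multiplying by $\gamma m$, the worst total excess loss is asymptotic to $\min\{s\log(p/s),I(ZB;Y)\}$, with leading constant one.

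\subsection{Bounded degree}

In Theorem~\ref{thm:cluster}, the law of $M_{\gamma,q}$ is obtained by iterating the distributional recursion of belief propagation. What remains is a minimization over $q\in[0,1]$. For equal sparse coefficients, $\psi^*(q)=hq$. If $n/p\to\alpha\in(0,\infty)$, the usual Gaussian channel formulas give
\[
\psi^*(q)=-\frac{q+\log(1-q)}\alpha,\qquad
\psi^*(q)=\frac2\alpha\sup_{x\ge0}\Big\{\frac{x(1+q)}2-\E\log\cosh(x+\sqrt xN_1)\Big\}
\]
for $B$ uniform on the sphere and on $\{\pm p^{-1/2}\}^p$, respectively, where $N_1\sim\mathcal N(0,1)$. With $\varepsilon=0$, these are the Gaussian and binary models of Duranthon and Zdeborov\'a (2023). Theorems~\ref{thm:info} and~\ref{thm:cluster} determine their limiting mutual information and show that the optimal root mean square overlap is $\E|M_{\gamma,q^*}|$. We do not analyze their message-passing algorithm.

\section{Discussions}\label{sec:disc}

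The results describe the best possible procedure without regard to running time. They assume independent Gaussian covariates, a known kernel and random mismatch. For a general kernel at bounded degree, formula~\eqref{eq:main} removes the high-dimensional covariates but leaves the term $\iota$, which we have evaluated only for two symmetric communities. It would be useful to know how closely horseshoe posteriors and their variational approximations approach the risk~\eqref{eq:risk}.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

A network is \emph{admissible with kernel $g$} if, given $\omega$, its edges are independent with probabilities $\rho g_n(\omega_i,\omega_j)$, where $g_n\to g$ in $L^{1+\delta}$. Model~\eqref{eq:model} is admissible with kernel $\gamma w$. A kernel is \emph{regular} if it lies between two positive constants and has bounded derivatives of every order in $(u_1,u_2)$. Regular kernels are dense among nonnegative symmetric kernels in $L^{1+\delta}$. \emph{Side information} means a random element $\cS$, such as $Z$ or $V_q$, that is conditionally independent of the edges given $\omega$. For several layers, sums over pairs also run over layers.

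\subsection{Proof of Theorem~\ref{thm:info}}\label{sec:p1}

We first suppose that the edge probabilities are $\rho w_{ij}$ with $w$ regular. Put $j_n(q)=I(V_q;Y)/m$. We show that for every sufficiently large constant $K$,
\begin{equation}\label{eq:goal}
\frac1mI(Z;Y)=\max_{q\in\cQ}\ \min_{0\preceq r\preceq K\Id}\Big\{j_n(q)+\psi_n(r)-\frac12\ip qr\Big\}+o(1).
\end{equation}

Let $W(y\mid u)$ be the probability of the network $y$ given $U=u$, with $\zeta$ integrated out. Let $P(y)$ be its marginal probability, and let $S=\nabla_u\log W(Y\mid U)\in\mathbb R^{n\times d}$. By regularity,
\begin{equation}\label{eq:score}
\|S\|^2\le\Gamma:=C\sum_i(\deg_i+n\rho)^2,\qquad\E\Gamma^2\le Cm^2 .
\end{equation}
The second bound follows from $\E\deg_i^4\le Cn\rho$ and $\E\deg_i^2\deg_j^2\le C(n^2\rho^2+\rho)$ for $i\ne j$.

\textbf{Interpolating model:} Let $t\in[0,1]$, $0\preceq q\preceq(1-t)\Id$ and $r\succeq0$. Take independent Gaussian matrices $Z^t$, $V$, $\Xi$, $N^r$, where $Z^t$ has $\mathcal N(0,t)$ entries and the other three have independent centered rows with covariances $q$, $(1-t)\Id-q$ and $mr$. Set
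\[
U=Z^tB+V+\Xi,\qquad Y\sim W(\cdot\mid U),\qquad O=mBr+N^r .
\]
The data are $\cD=(Y,Z^t,V,O)$. Since $U$ is standard Gaussian, $Y$ has law $P$. Under a reference law, let the four components be independent, with the same marginals except that $O=N^r$. The likelihood ratio is
\[
\cL=\frac1{P(Y)}\int\E_\Xi W(Y\mid Z^tb+V+\Xi)\,\exp\Big(\ip bO-\frac m2\tr r\Big)\,\Pi(db).
\]
The function $f(t,q,r)=\E\log\cL/m$ satisfies
\[
f(1,0,0)=I(Z;Y)/m,\qquad f(0,q,r)=j_n(q)+\psi_n(r).
\]

Write $\hat B=\E[B\mid\cD]$ and $\hat S=\E[S\mid\cD]$, and define
\[
Q=\E\hat B^\top\hat B\in\cQ,\qquad R=\frac1m\E\hat S^\top\hat S .
\]
By~\eqref{eq:score}, $0\preceq R\preceq C_0\Id$ for a constant $C_0$. Because $b^\top b=\Id$, the function $\cL$ solves the backward heat equation in $(Z^t,V,O)$ with respect to their reference covariances $t$, $q$ and $mr$. The gradients of $\log\cL$ in these three variables are $\E[SB^\top\mid\cD]$, $\hat S$ and $\hat B$. Now $mf$ is the reference expectation of $\phi(\cL)$, and $\phi''(x)=1/x$. Gaussian integration by parts therefore gives
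\begin{equation}\label{eq:deriv}
\partial_tf=\frac1{2m}\E\big\|\E[SB^\top\mid\cD]\big\|^2,\qquad\nabla_qf=\frac R2,\qquad\nabla_rf=\frac Q2 .
\end{equation}
For fixed $n$, the function $W$ is bounded below and has bounded derivatives, and $B$ is bounded. This justifies the calculation and shows that $f$ is $C^1$ up to the boundary of its convex domain. Its derivatives are bounded uniformly in $n$.

Increasing $q$ in the order $\preceq$ amounts to revealing a Gaussian summand of $\Xi$. Increasing $r$ amounts to observing $B$ again in independent noise. In both cases the sum of the old and new observations is sufficient. Jensen's inequality thus gives
\begin{equation}\label{eq:mono}
\text{$Q$ and $R$ are nondecreasing in $q$ and in $r$ for the order $\preceq$.}
\end{equation}
Put $\tau=m^{-1/4}$ and $\Delta=\tr Q(t,q,r+\tau\Id)-\tr Q(t,q,r)$. Lemma~\ref{lem:factor} shows that, uniformly for bounded $r$,
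\begin{equation}\label{eq:hj}
\big|\partial_tf-\tfrac12\ip QR\big|\le C(\Delta+\tau)^{1/4}.
\end{equation}

\textbf{Lower bound:} Let $\theta$ be uniform on $[0,\sqrt\tau]$. A subscript $\theta$ denotes evaluation at $r+\theta\Id$, and a bar denotes the average over $\theta$. Then $\bar f-f=o(1)$. Since $\tr Q$ is monotone with values in $[0,d]$, we have $\bar\Delta\le d\sqrt\tau$. By~\eqref{eq:mono}, $\ip{Q_\theta-Q_{\theta'}}{R_\theta-R_{\theta'}}\ge0$ for all $\theta,\theta'$. Averaging this inequality and using~\eqref{eq:hj} yields
\[
\partial_t\bar f\ge\tfrac12\ip{\bar Q}{\bar R}-o(1),
\]
uniformly for bounded $r$. Fix $q\in\cQ$. By Peano's theorem, the equation
\[
\dot r(\sigma)=\bar R(1-\sigma,\sigma q,r(\sigma)),\qquad r(0)=0,
\]
has a solution on $[0,1]$, and it satisfies $0\preceq r(\sigma)\preceq C_0\Id$. Along this solution,
\[
\frac d{d\sigma}\bar f(1-\sigma,\sigma q,r(\sigma))=-\partial_t\bar f+\tfrac12\ip q{\bar R}+\tfrac12\ip{\bar Q}{\bar R}\le\tfrac12\ip q{\dot r}+o(1).
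\]
Integration gives $f(1,0,0)\ge j_n(q)+\psi_n(r(1))-\frac12\ip q{r(1)}-o(1)$, uniformly in $q$. This proves the lower bound in~\eqref{eq:goal} for $K\ge C_0$.

\textbf{Upper bound:} For a bounded random matrix $B$, the map $r\mapsto I(B;Br^{1/2}+N)$ is concave on the positive semidefinite cone (Reeves et al., 2018). Hence $\psi_n$ is convex. Fix $\eta\in(0,1/2)$. Let $H$ be a random symmetric matrix with a fixed smooth density supported in $\cQ$. For $r\succ0$, define
\[
\psi^\eta(r)=\E\psi_n(r+\eta H),\qquad\chi(r)=2\nabla\psi^\eta(r)\in\cQ .
\]
Then $\psi_n\le\psi^\eta\le\psi_n+d\eta/2$, and $\|D^k\chi\|\le C\eta^{-k}$ for $k=1,2$. The derivative $D\chi$ is a symmetric positive semidefinite operator by convexity, and $\chi$ preserves the order $\preceq$ by~\eqref{eq:mono}. For $\sigma\in[\eta,1]$ and $r\succ0$, set
\[
G(\sigma,r)=f\big(1-\sigma,\sigma\chi(r),\sigma r\big)-\sigma\Big\{\tfrac12\ip{\chi(r)}r+\eta\big(\tfrac12\|r\|^2-\log\det r\big)\Big\}.
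\]
The term multiplying $\eta$ is nonnegative. It forces $G(\sigma,\cdot)$ to attain its maximum at some $r\succ0$. Fix such a point, and evaluate $Q$, $R$ and $\Delta$ at $(1-\sigma,\sigma\chi(r),\sigma r)$. The first-order condition is
\begin{equation}\label{eq:foc}
D\chi[R-r]+Q-\chi=2\eta(r-r^{-1}).
\end{equation}
Take the inner product with $R-r$. Since $D\chi$ is positive semidefinite and $\ip{r^{-1}}R\ge0$,
\begin{equation}\label{eq:sign}
\tfrac12\ip{Q-\chi}{R-r}\le\eta\big(\ip rR-\|r\|^2+d\big).
\end{equation}
The left side is at least $-C(1+\|r\|)$, so $\|r\|\le C/\eta$. Equation~\eqref{eq:foc} then gives $\|r^{-1}\|\le C/\eta^3$.

Next we show that $\Delta$ is small at this point. Put $x=\tau/\sigma$ and replace $r$ by $r+2x\Id$. Move the third argument of $f$ first and the second afterwards. By~\eqref{eq:deriv} and~\eqref{eq:mono}, $f$ increases by at least
\[
\tau\tr Q+\tfrac\tau2\Delta+\tfrac\sigma2\ip R{\chi(r+2x\Id)-\chi(r)} .
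\]
Expand $\chi$ and the expression in braces to first order in $x$. The linear terms cancel by~\eqref{eq:foc}, and we obtain
\[
0\ge G(\sigma,r+2x\Id)-G(\sigma,r)\ge\tfrac\tau2\Delta-C_\eta\tau^2 .
\]
Thus $\Delta\le2C_\eta\tau$, and~\eqref{eq:hj} gives $\partial_tf=\frac12\ip QR+o(1)$, uniformly in $\sigma$ for fixed $\eta$. Using~\eqref{eq:sign} and the bound on $r^{-1}$, at every maximizer we have
\begin{align*}
\partial_\sigma G&=-\tfrac12\ip{Q-\chi}{R-r}-\eta\big(\tfrac12\|r\|^2-\log\det r\big)+o(1)\\
&\ge-\eta\big(\ip rR-\tfrac12\|r\|^2+d-\log\det r\big)-o(1)\ \ge\ -C\eta\log(1/\eta)-o(1).
\end{align*}
The maximizers lie in a compact subset of the open cone. Hence $\max_rG(\sigma,r)$ is Lipschitz in $\sigma$, and its derivative satisfies the same lower bound wherever it exists. Since $G(\eta,\Id)\ge f(1,0,0)-C\eta$, it follows that
\[
f(1,0,0)\le\max_rG(1,r)+o_\eta(1)\le\sup_{r\succ0}\big\{j_n(\chi(r))+\psi^\eta(r)-\tfrac12\ip{\chi(r)}r\big\}+o_\eta(1).
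\]
By convexity, $r$ minimizes $r'\mapsto\psi^\eta(r')-\frac12\ip{\chi(r)}{r'}$ over the cone. The supremum is therefore at most the max--min in~\eqref{eq:goal} plus $d\eta/2$. This proves~\eqref{eq:goal}.

\textbf{General kernels:} For side information $\cS$, we have $I(\omega;Y\mid\cS)=I(\omega;Y)-I(\cS;Y)$. Thus~\eqref{eq:goal} says that
\[
\frac1mI(\omega;Y\mid Z)=\min_{q\in\cQ}\Big[\iota_n(\gamma,q)+\max_{0\preceq r\preceq K\Id}\big\{\tfrac12\ip qr-\psi_n(r)\big\}\Big]+o(1).
\]
Approximate a general kernel $\gamma w$ within $\eta$ in $L^{1+\delta}$ by a regular one. By Lemma~\ref{lem:compare}, the identity persists with error $o_\eta(1)$ for all $K\ge K(\eta)$. The same approximation and~\eqref{eq:deriv} show that $\iota_n(\gamma,\cdot)$ is asymptotically equicontinuous, and the $\psi_n$ are uniformly Lipschitz. Both therefore converge uniformly on compact sets. Let $n\to\infty$ and then $K\to\infty$. The objectives are continuous and increase to $\iota+\psi^*$ on the compact set $\cQ$, so their minima converge. Letting $\eta\to0$ proves~\eqref{eq:main}. \qed

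\medskip
Lemma~\ref{lem:layer} shows that $\iota_n$ is asymptotically Lipschitz in $\gamma$, uniformly in $q$. A diagonal argument now gives Assumption~\ref{a:limit} along subsequences, and shows that $\iota$ is jointly continuous with $\iota(0+,q)=0$. By~\eqref{eq:deriv}, \eqref{eq:mono} and approximation, $\iota(\gamma,\cdot)$ is nonincreasing and concave along every segment with positive semidefinite direction.

\subsection{Proof of Theorem~\ref{thm:risk}}\label{sec:p2}

\textbf{Risk:} By~\eqref{eq:sandwich}, for $0<\eta<\gamma$,
\[
\frac{\cI(\gamma+\eta)-\cI(\gamma)}\eta\le\liminf\cR_n(Y,Z)\le\limsup\cR_n(Y,Z)\le\frac{\cI(\gamma)-\cI(\gamma-\eta)}\eta .
\]
The same holds for $\iota(\cdot,q)$ and $\cR_n(Y,V_q)$. In particular, these continuous functions of $\gamma$ are concave. The function $\iota(\cdot,q^*)+\psi^*(q^*)$ is concave, lies above $\cI$, and touches it at $\gamma$. At a noncritical $\gamma$ it is therefore differentiable, with derivative $\cI'(\gamma)$. Letting $\eta\to0$ proves~\eqref{eq:risk}.

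\textbf{Stability:} Suppose that the information curve $I_n(\cdot\,;\cS)$ of Lemma~\ref{lem:layer} is asymptotically within $o_\eta(1)$, on $(0,2\gamma]$, of $\cI$ or of $\iota(\cdot,q^\circ)$ for some minimizer $q^\circ$. Then~\eqref{eq:sandwich} gives $\cR_n(Y,\cS)=\cI'(\gamma)+o_\eta(1)$. Suppose that $\cS_1$ and $\cS_2$ both have this property and that $\cS_2$ contains $\cS_1$. Writing $\hat w_k=\E[w_{12}\mid Y,\cS_k]$, we get
\[
\E\big(\sqrt{\hat w_2}-\sqrt{\hat w_1}\big)^2\le\E\ell(\hat w_2,\hat w_1)=\cR_n(Y,\cS_1)-\cR_n(Y,\cS_2)=o_\eta(1).
\]
Hence $\E|\hat w_2-\hat w_1|=o_\eta(1)$. We refer to this fact as stability. For $q\preceq q'$, we may regard $V_{q'}$ as containing $V_q$, since $V_q$ can be generated from $V_{q'}$ using independent noise.

\textbf{Law of the posterior mean:} Fix $c>0$ and put $g=w+c$. Let $A$ be a second layer of the form~\eqref{eq:model}, with kernel $g$ and density $\eta\in\{1,1/2,1/3,\dots\}$. Every subsequence has a further subsequence along which
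\[
a_\eta(\cS)=\lim I(\omega;A\mid Y,\cS)/m
\]
exists for all these $\eta$, for $\cS=Z$ and for every $\cS=V_q$. By Lemma~\ref{lem:layer}, $0\le a_\eta\le C\eta$. Theorem~\ref{thm:info} for two layers gives
\[
\cI(\gamma)+a_\eta(Z)=\min_q\{\iota(\gamma,q)+\psi^*(q)+a_\eta(V_q)\}.
\]
If $q_\eta$ attains this minimum, then $a_\eta(V_{q_\eta})\le a_\eta(Z)\le a_\eta(V_{q^*})$. By~\eqref{eq:layer},
\begin{equation}\label{eq:two}
\cR_n^g(Y,A,V_{q_\eta})\le\cR^g_n(Y,Z)+o(1),\qquad\cR_n^g(Y,A,Z)\le\cR_n^g(Y,V_{q^*})+o(1).
\end{equation}
Let $\eta\to0$ along a sequence on which $q_\eta\to q^\circ$. By lower semicontinuity, $q^\circ$ minimizes~\eqref{eq:main}.

Adding $A$ to the side information changes an information curve by at most $I(\omega;A)/m\le C\eta+o(1)$. The risk $\cR_n^g$ depends on the data only through $\E\phi(\hat w+c)$, which is uniformly $L^1$-continuous in $\hat w$ on bounded subsets of $L^{1+\delta}$. Stability therefore lets us remove $A$ from~\eqref{eq:two} with error $o_\eta(1)$. With $x=\|q_\eta-q^\circ\|$, it also applies to each link of the chain
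\[
q_\eta\ \succeq\ (1-x)q_\eta\ \preceq\ (1-x)q^\circ+x\Id\ \succeq\ q^\circ .
\]
Finally, either $q^\circ=q^*$, or $d=1$ and the two are ordered, in which case stability applies once more. We conclude that $\cR_n^g(Y,Z)-\cR^g_n(Y,V_{q^*})\to0$.

Consequently, if the laws of the two posterior means converge along a subsequence, their limits have the same integral of $\phi(\cdot+c)$ for every $c>0$. Differentiating twice in $c$ shows that they have the same Stieltjes transform, so they coincide. Tightness gives~\eqref{eq:law}. \qed

\subsection{Proof of Theorem~\ref{thm:sparse} and Corollary~\ref{cor:aon}}

Put $L=\log(p/s)$, and note that $s=o(m)$. Write the rows of $B(mr)^{1/2}+N$ as $y_j=\mu_j+N_j$. The $s$ rows that correspond to nonzero coefficients have squared mean lengths $(m/s)b_k^\top rb_k$. The quantity $m\psi_n(r)$ is the expected log likelihood ratio of $y$ against pure noise.

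Let $\Pi_1$ be the law of one row of $B$. Then $\Pi$ is $\Pi_1^{\otimes p}$ conditioned on having the correct multiset of rows up to sign. This event has probability at least
\[
\binom ps(s/p)^s(1-s/p)^{p-s}\,s!/s^s\ge e^{-2s}.
\]
Hence $m\psi_n(r)\le2s+\sum_j\E\log\cL_j$, where $\cL_j$ is the likelihood ratio of $y_j$ under $\Pi_1$. Zero rows contribute at most zero, by Jensen's inequality. For the other rows, use $\cL_j\le1+\exp(\|y_j\|^2/2-L)$. Since $\sum_j\|\mu_j\|=O(\sqrt{sm})$, we obtain
\[
m\psi_n(r)\le\sum_j\big(\tfrac12\|\mu_j\|^2-L\big)_++o(m).
\]
For the reverse inequality, reveal the set $T=\{j:\|\mu_j\|^2/2>L\}$, whose size $k$ is deterministic. Bound the information in its rows by the Gaussian channel capacity, and that in the other rows by half their energy:
\[
I(B;y)\le\log\binom pk+\frac{kd}2\log\Big(1+\frac{m\tr r}{kd}\Big)+\frac12\sum_{j\notin T}\|\mu_j\|^2 .
\]
The first term is at most $kL+s$. The second is $O(\sqrt{sm})$, and is absent if $k=0$. Subtracting from $\frac m2\tr r=\frac12\sum_j\|\mu_j\|^2$ gives the matching lower bound. The stated limit of $\psi_n$ follows, because the empirical laws converge together with their second moments.

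For measurable $a:\mathbb R^d\to[0,1]$, put $q_a=\int a\,bb^\top d\nu$. The pairs $(q_a,\int a\,d\nu)$ form a compact convex set, and $\psi(r)=\max_a\{\frac12\ip{q_a}r-h\int a\,d\nu\}$. By the minimax theorem,
\[
\psi^*(q)=\min\Big\{h\int a\,d\nu:\ q_a\succeq q\Big\}.
\]
Since $\iota$ is nonincreasing in $q$, we get $\cI(\gamma)=\min_a\{\iota(\gamma,q_a)+h\int a\,d\nu\}$, and $q_a$ minimizes~\eqref{eq:main} for any optimal $a$. The objective is concave in the value of $a$ at each atom of $\nu$, so these values can be rounded successively to $0$ or $1$. On the nonatomic part, Lyapunov's convexity theorem replaces $a$ by an indicator with the same integrals. This proves~\eqref{eq:subset}.

For the corollary we may take $\nu$ to be the point mass at $1$. Then $\cI(\gamma)=\min\{\iota(\gamma,0),\iota(\gamma,1)+h\}$ and $\iota(\gamma,0)-\iota(\gamma,1)=h\Theta$. So $q^*=0$ is a minimizer if $\Theta<1$, and $q^*=1$ is a minimizer if $\Theta>1$. Apply stability to no side information and $Z$ in the first case. In the second case apply it to $Z$ and $(Z,B)$, noting that $(Z,B)$ has the same information curve as $V_1=U$. \qed

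\subsection{Proof of Theorem~\ref{thm:cluster}}

We use two published facts. First, for fixed $k$, the labeled neighborhoods of radius $k$ of nodes $1$ and $2$ converge in total variation to independent copies of the tree of Section~\ref{sec:theory}, cut at depth $k$ (Mossel et al., 2015). Second, suppose that every vertex of that tree is observed through the same nontrivial binary-input symmetric channel. Then additionally revealing the labels at depth $k$ changes the conditional mean of the root label by an amount that tends to zero in $L^2$ as $k\to\infty$. This is the boundary irrelevance theorem of Yu and Polyanskiy (2024). For $q>0$, our observations form such a channel. The comparison below follows Mossel and Xu (2016).

The data $(Y,V_q)$ contain the two neighborhoods with their observations. They are in turn contained in the data that also include the labels of all nodes at distance at least $k$ from both roots. Given these larger data, the posterior of the remaining labels is, with high probability, proportional to a product of two tree posteriors and a factor from the absent edges. That factor varies by $1+o_P(1)$, since the neighborhoods have size $O_P(1)$ and $\sum_j\xi_j=o_P(n)$.

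By boundary irrelevance, the conditional means of $\xi_1\xi_2$ under the smaller and the larger data have the same limiting second moment, as $n\to\infty$ and then $k\to\infty$. The intermediate conditional mean is therefore $L^2$-close to both, and
\begin{equation}\label{eq:pair}
\E[\xi_1\xi_2\mid Y,V_q]\ \Rightarrow\ M_{\gamma,q}\tilde M_{\gamma,q}\qquad(q>0).
\end{equation}
The limit is symmetric, so $\cR_n(Y,V_q)\to\Psi(\mu)-\E\Psi(\mu M_{\gamma,q}\tilde M_{\gamma,q})$. By~\eqref{eq:sandwich}, this is the almost everywhere derivative of every subsequential limit $\iota(\cdot,q)$. This proves~\eqref{eq:tree} for $q>0$, and continuity gives the case $q=0$.

Let $\Omega_{ij}=\E[\xi_i\xi_j\mid Y,Z]$. By~\eqref{eq:law} and~\eqref{eq:pair}, $\E|\Omega_{12}|\to(\E|M_{\gamma,q^*}|)^2$. If $q^*=0$, we also use stability to pass from $V_0$ to $V_q$ with $q$ small. The expected Rand index of $\hat\xi$ is
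\[
\frac12+\frac12\binom n2^{-1}\E\sum_{i<j}\hat\xi_i\hat\xi_j\Omega_{ij}\le\frac12+\frac12\E|\Omega_{12}| .
\]

To attain this bound, we use the pinning argument of Montanari (2008). Reveal the labels of independent uniformly chosen nodes, one at a time. The conditional entropy of the next label decreases and lies in $[0,\log2]$. Each decrement is the conditional mutual information between the labels of two random nodes, so some decrement with $k\le\sqrt n$ labels revealed is $o(1)$. Let $\bar\xi_i$ be the posterior mean of $\xi_i$ given $Y$, $Z$ and these $k$ labels. By Pinsker's inequality, the corresponding posterior mean of $\xi_1\xi_2$ is $\bar\xi_1\bar\xi_2+o(1)$ in $L^1$.

The revealed labels carry $o(m)$ nats, so stability gives $\E|\Omega_{12}-\bar\xi_1\bar\xi_2|\to0$. Let $\hat\xi$ maximize $\sum_{i<j}\hat\xi_i\hat\xi_j\Omega_{ij}$. This estimator depends only on $(Y,Z)$. Its objective is at least that of $(\sign\bar\xi_i)_i$, whose expectation is $\binom n2\{\E|\Omega_{12}|-o(1)\}$. \qed

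\subsection{Proof of Proposition~\ref{prop:vanish}}

First let $w$ be regular. Clearly $\cR_n(Y,V_q)\le\cE(q)$. For a lower bound, also reveal $\omega_3,\dots,\omega_n$. With probability $1-O(n\rho)$, nodes $1$ and $2$ are isolated. On that event the likelihood of $(\omega_1,\omega_2)$ is constant up to a factor $1+O(n\rho)$, so the posterior mean of $w_{12}$ is $\E[w_{12}\mid V_q]+O(n\rho)$. Hence $\cR_n(Y,V_q)\to\cE(q)$ for every $\gamma$, and~\eqref{eq:sandwich} gives $\iota_n(\gamma,q)\to\gamma\cE(q)$. Lemma~\ref{lem:compare} and the continuity of $\cE(q)$ in $w\in L^{1+\delta}$ extend this to all kernels. The last claim follows because $\cI'(\gamma)=\partial_\gamma\iota(\gamma,q^*)$, as shown in Section~\ref{sec:p2}. \qed

\subsection{Additional lemmas}

The first two lemmas concern the interpolating model, with a regular kernel and $r$ in a bounded set.

\begin{lemma}[Variance of the log likelihood ratio]\label{lem:var}
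$\mathrm{Var}(\log\cL)\le Cm$.
\end{lemma}
\begin{proof}
For $T\in\mathcal G$, the substitution $(B,Z^t,N^r)\mapsto(TB,Z^tT^\top,TN^r)$ leaves $\cL$ unchanged. The conditional law of $\cL$ given $B$ is thus constant on the orbit, and we may fix $B$.

Let $\mathbf g$ collect the standard normal variables that generate $Z^t,V,\Xi,N^r$. Adding one edge multiplies $W(y\mid u)$, for every $u$, by a factor in $[c\rho,C\rho]$. It therefore changes $\log\cL$ by at most $C$. By the Efron--Stein inequality, $\mathrm{Var}(\log\cL\mid\mathbf g,\zeta)\le Cm$.

Let $F=\E[\log\cL\mid\mathbf g,\zeta]$. Changing $\zeta_i$ changes at most $Cn$ edge probabilities, each by at most $C\rho$, so it changes $F$ by at most $Cn\rho$. The gradient of $F$ in $\mathbf g$ has two parts. The part acting through the edge probabilities has squared norm at most $Cn(n\rho)^2$, because the derivative in each $u_i$ is at most $Cn\rho$ and $\mathbf g\mapsto U$ is linear with operator norm one. The part acting directly on $\cL$ has expected squared norm at most $C(\E\Gamma+m\|r\|)$, by the gradients listed before~\eqref{eq:deriv}. Since $n(n\rho)^2\le Cm$, the Efron--Stein and Gaussian Poincar\'e inequalities give $\mathrm{Var}(F)\le Cm$.
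\end{proof}

\begin{lemma}[Factorization]\label{lem:factor}
Inequality~\eqref{eq:hj} holds.
\end{lemma}
\begin{proof}
Let $\lambda\le d$ be the largest eigenvalue of the posterior covariance of $B$, viewed as a vector in $\mathbb R^{pd}$. The quantity $\Delta$ is the reduction in mean squared error obtained by also observing $\sqrt{m\tau}B+N$. Linear regression along the top eigenvector gives
\[
\Delta\ge\E\frac{m\tau\lambda^2}{1+m\tau\lambda}\ge\frac{\E\lambda^2}{1+d}.
\]
Applying Cauchy--Schwarz to each entry of $S$, we have $\|\E[SB^\top\mid\cD]-\hat S\hat B^\top\|^2\le d\lambda\Gamma$. Both matrices have squared norm at most $\Gamma$. With $\hat Q=\hat B^\top\hat B$, equations~\eqref{eq:score} and~\eqref{eq:deriv} therefore give
\begin{equation}\label{eq:thermal}
\Big|\partial_tf-\frac1{2m}\E\ip{\hat Q}{\hat S^\top\hat S}\Big|\le\frac Cm\E\big(\sqrt\lambda\,\Gamma\big)\le C\Delta^{1/4}.
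\end{equation}

It remains to replace $\hat Q$ by its mean $Q$. Fix a unit vector $e\in\mathbb R^d$, and add the observation $O^+=\sqrt{m\tau}Be+N^+$, with $N^+$ standard normal. The new likelihood ratio $\cL^+$ has the law of $\cL$ at $r+\tau ee^\top$. The variable
\[
X=\E[\log\cL^+-\log\cL\mid\cD]
\]
is the Kullback--Leibler divergence of the conditional law of $O^+$ from the standard normal law. Such a divergence is at least half the squared norm of the mean, so $X\ge\frac{m\tau}2e^\top\hat Qe$. On the other hand, \eqref{eq:deriv} and~\eqref{eq:mono} give $\E X\le\frac{m\tau}2(e^\top Qe+\Delta)$, and Lemma~\ref{lem:var} gives $\mathrm{Var}(X)\le Cm$. Since $e^\top(\hat Q-Q)e$ has mean zero,
\[
\E|e^\top(\hat Q-Q)e|=2\E\big(e^\top(\hat Q-Q)e\big)_+\le2\Delta+\frac C{\tau\sqrt m}=2\Delta+C\tau .
\]
Finitely many vectors $e$ determine a symmetric $d\times d$ matrix, and $\hat Q$ is bounded. Hence $\E\|\hat Q-Q\|^2\le C(\Delta+\tau)$. By Cauchy--Schwarz and~\eqref{eq:score}, replacing $\hat Q$ by $Q$ in~\eqref{eq:thermal} costs at most $C(\Delta+\tau)^{1/2}$.
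\end{proof}

The last two lemmas use the following identity. If a binary variable $A$ has conditional mean $\rho v$ given $(\omega,\cF)$, then
\begin{equation}\label{eq:one}
I(\omega;A\mid\cF)=\rho\big\{\E\phi(v)-\E\phi(\E[v\mid\cF])\big\}+O\big(\rho^{1+\delta}\E v^{1+\delta}\big).
\end{equation}
Indeed, the negative binary entropy at $x$ is $\phi(x)-x$ plus a remainder in $[0,x^2]$. We also use that $v\mapsto\E\phi(v)$ is uniformly continuous on bounded subsets of $L^{1+\delta}$.

\begin{lemma}[Continuity in the kernel]\label{lem:compare}
Let $Y$ be admissible with kernel $g$. Let $\tilde Y$ have edge probabilities $\rho\tilde g$, where $\tilde g$ is regular and $\|g-\tilde g\|_{L^{1+\delta}}\le\eta$. Uniformly over side information $\cS$,
\[
|I(\omega;Y\mid\cS)-I(\omega;\tilde Y\mid\cS)|/m=o_\eta(1).
\]
In particular, two admissible networks with the same kernel carry the same information up to $o(m)$.
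\end{lemma}
\begin{proof}
Generate $Y_{ij}$ and $\tilde Y_{ij}$ from a common uniform variable. Conditional independence over pairs gives
\[
I(\omega;Y\mid\cS)-I(\omega;\tilde Y\mid\cS)\le I(\omega;Y\mid\tilde Y,\cS)\le\tbinom n2I(\omega;Y_{12}\mid\tilde Y_{12}).
\]
The binary entropy at $x$ is at most $2\sqrt x$. So the event $\tilde Y_{12}=1$ contributes at most
\[
2\big\{\Pr(\tilde Y_{12}=1)\Pr(\tilde Y_{12}=1,Y_{12}=0)\big\}^{1/2}=\rho\,o_\eta(1)
\]
to the last mutual information. The event $\tilde Y_{12}=0$ contributes $I(\omega;Y_{12}(1-\tilde Y_{12})\mid\tilde Y_{12})$. This is $\rho\,o_\eta(1)$ by~\eqref{eq:one}, applied with
\[
v=(1-\tilde Y_{12})(g_n-\tilde g)_+/(1-\rho\tilde g)\le2|g_n-\tilde g| .
\]
The argument with the roles reversed is the same, because $1-\rho g_n\ge1/2$ wherever $g_n<\tilde g$.
\end{proof}

Let $\cR_n^g$ denote the Bayes risk with $g_{12}$ in place of $w_{12}$. The next lemma is a finite-difference form of the relation between information and estimation in Poisson channels (Atar and Weissman, 2012).

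\begin{lemma}[Information and risk]\label{lem:layer}
Let $A=(A_{ij})$ be binary variables that are independent given $(\omega,\cF)$, with conditional means $\rho v_{ij}$. Suppose that $v_{ij}-\eta g_{ij}\to0$ in $L^{1+\delta}$, uniformly over pairs. Then
\begin{equation}\label{eq:layer}
\eta\,\cR^g_n(\cF,A)-o(1)\le I(\omega;A\mid\cF)/m\le\eta\,\cR_n^g(\cF)+o(1).
\end{equation}
Consequently, the information curve $I_n(\gamma;\cS)=I(\omega;Y\mid\cS)/m$ of model~\eqref{eq:model} satisfies, for $0<\eta<\gamma$,
\begin{equation}\label{eq:sandwich}
\frac{I_n(\gamma+\eta;\cS)-I_n(\gamma;\cS)}\eta-o(1)\le\cR_n(Y,\cS)\le\frac{I_n(\gamma;\cS)-I_n(\gamma-\eta;\cS)}\eta+o(1).
\end{equation}
\end{lemma}
\begin{proof}
By the chain rule and conditional independence,
\[
\sum_{i<j}I(\omega;A_{ij}\mid\cF,A_{-ij})\le I(\omega;A\mid\cF)\le\sum_{i<j}I(\omega;A_{ij}\mid\cF).
\]
Apply~\eqref{eq:one} to each term. On the left, also revealing $A_{ij}$ can only reduce the risk. This gives~\eqref{eq:layer}.

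For the first inequality in~\eqref{eq:sandwich}, let $A$ be a conditionally independent layer of density $\eta$, and take $\cF=(Y,\cS)$. The union of $Y$ and $A$ is admissible with kernel $(\gamma+\eta)w$, and it carries no more information than the pair $(Y,A)$. Now use Lemma~\ref{lem:compare} and the upper bound in~\eqref{eq:layer}.

For the second inequality, form $A$ by marking each edge of $Y$ independently with probability $\eta/\gamma$, and take $\cF=(Y-A,\cS)$. The network $Y-A$ is admissible with kernel $(\gamma-\eta)w$, and the marks carry no information given $Y$. The conditional mean of $A_{ij}$, divided by $\rho$, is at most $\gamma w_{ij}$ and differs from $\eta w_{ij}$ by $o_P(1)$. Dominated convergence, Lemma~\ref{lem:compare} and the lower bound in~\eqref{eq:layer} finish the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

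Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. \emph{IEEE Transactions on Information Theory}, 58.

Aubin, B., Loureiro, B., Maillard, A., Krzakala, F., and Zdeborov\'a, L. (2019). The spiked matrix model with generative priors. In \emph{Advances in Neural Information Processing Systems}, 32.

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., and Zdeborov\'a, L. (2018). The committee machine: Computational to statistical gaps in learning a two-layers neural network. In \emph{Advances in Neural Information Processing Systems}, 31.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proceedings of the National Academy of Sciences}, 116.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference. \emph{Probability Theory and Related Fields}, 174.

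Binkiewicz, N., Vogelstein, J. T., and Rohe, K. (2017). Covariate-assisted spectral clustering. \emph{Biometrika}, 104.

Chen, H.-B., Mourrat, J.-C., and Xia, J. (2022). Statistical inference of finite-rank tensors. \emph{Annales Henri Lebesgue}, 5.

Chen, H.-B. and Xia, J. (2023). Free energy of multi-layer generalized linear models. \emph{Communications in Mathematical Physics}, 400.

Duranthon, O. and Zdeborov\'a, L. (2023). Neural-prior stochastic block model. arXiv:2303.09995.

Gong, S., Huang, D., and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

Lu, C. and Sen, S. (2023). Contextual stochastic block model: Sharp thresholds and contiguity. \emph{Journal of Machine Learning Research}, 24.

Luneau, C., Barbier, J., and Macris, N. (2020). Information theoretic limits of learning a sparse rule. In \emph{Advances in Neural Information Processing Systems}, 33.

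Ma, Z. and Nandy, S. (2023). Community detection with contextual multilayer networks. \emph{IEEE Transactions on Information Theory}, 69.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19.

Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields}, 162.

Mossel, E. and Xu, J. (2016). Local algorithms for block models with side information. In \emph{Innovations in Theoretical Computer Science}.

Mourrat, J.-C. (2021). Hamilton--Jacobi equations for mean-field disordered systems. \emph{Annales Henri Lebesgue}, 4.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. \emph{IEEE Journal on Selected Areas in Information Theory}, 1.

Reeves, G., Pfister, H. D., and Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. In \emph{IEEE International Symposium on Information Theory}.

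Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In \emph{Conference on Learning Theory}.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework. \emph{IEEE Transactions on Information Theory}, 63.

Yu, Q. and Polyanskiy, Y. (2024). Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. \emph{IEEE Transactions on Information Theory}, 70.

Zhang, X., Xu, G., and Zhu, J. (2022). Joint latent space models for network data with high-dimensional node variables. \emph{Biometrika}, 109.

Zhao, P. and Niu, Y. (2025). Robust high-dimensional covariate-assisted network modeling. arXiv:2505.02986.

\endgroup
\end{document}
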